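# Adaptive Continuous-Time Control of Linear Systems with Stationary Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract—** An adaptive control is constructed for a continuous-time linear system whose coefficients, order, and noise law are all unknown. The system is stabilizable and detectable, and may be unstable and partially observed. The increments of the state noise and the measurement noise are assumed only to be jointly stationary and square integrable, with càdlàg paths. The running cost is a known function of the measured output and the control that satisfies a local Lipschitz condition of quadratic type; indefinite quadratic forms are included. The initial state is independent of the noise and, under partial observation, has a density. Almost surely, the ergodic cost of the adaptive control is no larger than that of any stable causal control, linear or nonlinear, designed with full knowledge of the model. If the cost is coercive, or is quadratic with a positive definite control weight and a stabilizing Riccati solution, the adaptive control is itself stable and its average cost converges to the optimum. No rate is obtained for this convergence.

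**Index Terms—** Adaptive control, ergodic cost, optimality, partial observation, stationary noise.

## I. INTRODUCTION

A central question of adaptive control is whether ignorance of the model must increase the long-run average cost. Duncan, Guo, and Pasik-Duncan [1], building on [2], showed that it need not for a completely observed linear system with Wiener noise and a quadratic cost, under controllability and observability. Liu, Zhao, Tan, and Lü [3] reduced these conditions to stabilizability and detectability. In discrete time, Liu and Zhao [4] allow an indefinite state weight and require only a stabilizing solution of the Riccati equation; they remark that their results extend to continuous time. Finite-time bounds for Wiener noise are given in [5]. Partial observation, which is posed as an open direction in [1], is treated in [6] for compact families of discrete-time Gaussian models.

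In all of this work the noise is white, so a linear controller is optimal and only finitely many parameters have to be learned. With dependent noise, the optimal control contains a prediction of the future noise [7], [8]. This prediction depends on the whole law of the noise and is in general nonlinear. An adaptive result for a scalar system with fractional Brownian motion appears in [9]. Nonstochastic control [10], [11] permits arbitrary bounded disturbances, but compares the cost with that of linear controllers. Algoet [12] obtained decision rules that are optimal for every stationary ergodic process, in a setting with no plant to identify or stabilize.

Here the self-optimality theorem of [1] is extended to all square integrable noises with stationary increments. One controller serves for Wiener noise, fractional Brownian motion of any Hurst index, square integrable Lévy processes, and non-Gaussian disturbances with arbitrarily long memory. No mixing, martingale, or ergodicity property is required. The same theorem covers noisy partial observations, unknown order, and nonconvex costs of the measured signals. For quadratic costs, stability is obtained under the continuous-time form of the Riccati condition of [4]. The result is asymptotic, and it does not improve the regret rates known for white noise.

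Several ingredients are borrowed. Probes that dominate the preceding signals are used in [11] and [6], and [6] uses them to select a set of models with a common stabilizer. Searching a countable list of compensators goes back to [14]. Feeding back the output with the effect of the added input removed is the Youla parametrization, as used in [10]. Optimality for all stationary processes is derived from a countable family of experts in [13]. The selection rule is the bandit algorithm of [15], applied in blocks as in [16], [17], and the martingale step of Lemma 5 follows [12]. The main work is to show that a fixed countable family of bounded inputs competes with every stable control, and that this family can be searched at no cost per unit time when the noise has only two moments.

Section II describes the controller and states the theorems. Stability and consistency are proved in Section III, and optimality in Section IV. Section V contains some remarks, and the Appendix proves the bandit estimate.

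## II. CONTROLLER DESIGN AND MAIN RESULTS

### A. The Optimal Control Problem

Consider the system

$$dX(t)=[AX(t)+BU(t)]\,dt+dW(t),\qquad Y(t)=CX(t)+V(t),\tag{1}$$

with $X(0)=X_0\in\mathbb R^n$, $U(t)\in\mathbb R^m$, and $Y(t)\in\mathbb R^p$. The first equation is understood pathwise in integral form. Put $Z=(Y,U)$, and let $\|\cdot\|_I$ be the $L^2$ norm on an interval $I$.

Throughout, the running cost $c:\mathbb R^{p+m}\to\mathbb R$ satisfies

$$|c(z)-c(z')|\le c_0(1+|z|+|z'|)\,|z-z'|\tag{2}$$

for some $c_0$. The average and ergodic costs are

$$J_T(U)=\frac1T\int_0^Tc(Z(t))\,dt,\qquad J(U)=\limsup_{T\to\infty}J_T(U).\tag{3}$$

Let $Y^0$ be the output for $U=0$. A locally square integrable control is *admissible* if it agrees a.e. with a process that is predictable for the filtration $\sigma(Y^0(s),0\le s\le t;\ \eta)$. Here $\eta$ is any randomization independent of $(X_0,W,V)$. An admissible control may depend on $A,B,C$ and on the law of the noise. It is *stable* on the event that $\|Z\|^2_{[0,T]}=O(T)$.

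The following assumptions are used.

**A1)** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

**A2)** $(W,V)$ is a càdlàg process on $\mathbb R$ with $W(0)=0$. The law of $(W(u+\cdot)-W(u),V(u+\cdot))$ does not depend on $u$, and $\sup_{0\le t\le1}E|W(t)|^2+E|V(0)|^2<\infty$.

**A3)** $X_0$ is independent of $(W,V)$. Either the state is observed, that is, $C=I$ and $V=0$, or $X_0$ has a density.

One further condition is used for the stability of the adaptive control.

**A4)** One of the following holds.

i) $c(z)\ge\epsilon|z|^2-1/\epsilon$ for some $\epsilon>0$.

ii) $c(y,u)=y^\top Q_1y+u^\top Q_2u$ with $Q_1$ symmetric and $Q_2>0$, and

$$A^\top R+RA-RBQ_2^{-1}B^\top R+C^\top Q_1C=0\tag{4}$$

has a symmetric solution for which $A+BK_R$ is Hurwitz, where $K_R=-Q_2^{-1}B^\top R$.

The adaptive control $U^*$ defined next uses only $m$, $p$, $c$, and the measurements.

### B. Estimation and the Choice of a Compensator

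For $k\ge1$ put

$$j(k)=1+\lfloor\log_2k\rfloor,\qquad t_1=1,\qquad s_k=t_k+1,\qquad t_{k+1}=s_k+j(k)^4.\tag{5}$$

Block $k$ consists of the *probe* $[t_k,s_k)$ and the *working interval* $I_k=[s_k,t_{k+1})$. The $N_j=2^{j-1}$ blocks with $j(k)=j$ form *epoch* $j$. Note that $t_k\asymp k\log^4k$ and $t_{k+1}/t_k\to1$.

Set $U^*=0$ on $[0,1)$. Let $\varepsilon_k$ be independent and uniform on $\{-1,1\}^m$. On the $k$th probe apply

$$U^*(t)=\rho_k\varepsilon_k,\qquad \rho_k=1+\|Z\|_{[t_k-1,t_k]}.\tag{6}$$

The step response $H(s)=\int_0^sCe^{Ar}B\,dr$, $0\le s\le1$, is estimated by

$$\hat H_k(s)=\frac1k\sum_{i=1}^k\rho_i^{-1}Y(t_i+s)\varepsilon_i^\top.\tag{7}$$

A *compensator* with external input $v$ is a finite-dimensional system

$$\dot x_c=Fx_c+G_1Y+G_2U,\qquad U=Kx_c+v,\tag{8}$$

with $F$ Hurwitz. It *stabilizes* $(A,B,C)$ if

$$\mathcal A=\begin{bmatrix}A&BK\\G_1C&F+G_2K\end{bmatrix}\tag{9}$$

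is Hurwitz.

A *cell* consists of a closed ball of triples $(A',B',C')$ of some order, with rational center and radius, and a compensator with rational entries that stabilizes every triple in the ball. Enumerate all cells. The step responses of the triples in cell $i$ form a compact subset $\Xi_i$ of $L^2[0,1]$. Define

$$\kappa_k=\min\{i\le k:\operatorname{dist}(\hat H_k,\Xi_i)\le k^{-1/3}\},\tag{10}$$

with $\kappa_k=1$ if the set is empty. On $I_k$, the control $U^*$ is given by (8) for cell $\kappa_k$, with $x_c(s_k)=0$ and the input $v$ described next.

### C. Random Selection of the External Input

For each $d$, fix a countable family of compactly supported Lipschitz maps $(\mathbb R^{p+m})^d\to\mathbb R^m$ that contains zero and is uniformly dense among the continuous maps vanishing at infinity. This family is dense in $L^2$ of every Borel probability measure.

A *pattern* $\phi$ of length $L\in\mathbb N$ converts a path $z(\cdot)$ into a step function on $[0,L)$. Its mesh $h$ is the reciprocal of an integer. Its value on $[rh,(r+1)h)$ is one of the fixed maps, applied to the values of $z$ at finitely many rational times less than $rh$. The map and the times may depend on $r$, and the times may be negative.

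To *run $\phi$ with phase* $a\in\{0,\dots,L-1\}$ on $z$ means to apply it to $z(a+iL+\cdot)$ on each interval $[a+iL,a+(i+1)L)$, $i\in\mathbb Z$.

A *rule* is a triple $(\phi,a,\hat g)$, where $\hat g$ belongs to a fixed countable dense subset of $L^1([0,\infty);\mathbb R^{(p+m)\times m})$. On $I_k$ the rule generates $v$ by running $\phi$ with phase $a$ on

$$\hat Z(t)=Z(t)-(0,v(t))-\int_{s_k}^t\hat g(t-s)v(s)\,ds,\qquad t\ge s_k,\tag{11}$$

with $\hat Z(t)=0$ for $t<s_k$. Enumerate all rules, repeating the zero rule as needed, so that rule $i$ always gives $|v|\le i$.

In block $k$ of epoch $j$, one rule $i_k\in\{1,\dots,j\}$ is used. Let $\gamma_k(i)$ be the value that $\int_{I_k}c(Z)\,dt$ would take if rule $i$ were used, with the history before $s_k$ unchanged. Let $[\cdot]$ denote projection onto $[-1,1]$, and put

$$l_k(i)=\tfrac12+\tfrac12[\gamma_k(i)/j^7].\tag{12}$$

The index $i_k$ is drawn from the distribution $\pi_k$ given by

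$$\begin{aligned}
\pi_k(i)&=(1-N_j^{-1/8})\mu_k(i)+N_j^{-1/8}/j,\\
\mu_k(i)&\propto\exp\Big(-N_j^{-1/2}\sum_{r=N_j}^{k-1}\hat l_r(i)\Big),\qquad
\hat l_r(i)=\frac{l_r(i)1\{i_r=i\}}{\pi_r(i)},
\end{aligned}\tag{13}$$

where $\mu_k$ is a probability vector. Only costs actually incurred enter (13).

On each mesh interval, $v$ is fixed by earlier measurements. Since $Y(t)=Y^0(t)+\int_0^tCe^{A(t-s)}BU(s)\,ds$, the closed loop there is a linear Volterra equation driven by $Y^0$. Hence $U^*$ is defined for all time and is admissible.

### D. The Main Results

The first theorem concerns stability.

**Theorem 1:** Let A1) and A2) hold. Under $U^*$,

$$\int_0^T(|X|^2+|Z|^2)\,dt=O(T\log^2T)\quad\text{a.s.}$$

If A4) also holds, this integral is $O(T)$ a.s.

When $C=I$, the coefficients can be estimated by

$$[\hat A_k\ \hat B_k]=\Big(\int_0^1\hat H_k\hat\Psi_k^\top ds\Big)\Big(\int_0^1\hat\Psi_k\hat\Psi_k^\top ds\Big)^{+},\qquad
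\hat\Psi_k(s)=\begin{bmatrix}\int_0^s\hat H_k(r)\,dr\\ sI_m\end{bmatrix},\tag{14}$$

where $+$ denotes the pseudoinverse.

**Theorem 2:** Let A2) hold. Then

$$\|\hat H_k-H\|_{[0,1]}=o(t_k^{-1/2}\log^3t_k)\quad\text{a.s.}$$

If $C=I$ and $(A,B)$ is controllable, the estimates (14) converge a.s. to $[A\ B]$ at the same rate.

The next theorem is the principal result.

**Theorem 3:** Let A1)–A3) hold. There is a random variable $J_*\in[-\infty,\infty)$, a.s. constant if the noise is ergodic, with the following properties.

1) For every admissible $U$, $J(U)\ge J_*$ a.s. on the event that $U$ is stable. Moreover, $J_*$ is a.s. the infimum of the costs of a countable family of stable admissible controls.

2) $J(U^*)\le J_*$ a.s.

3) If A4) also holds, then $U^*$ is stable, $J_*$ is finite, and $J_T(U^*)\to J_*$, all a.s.

**Corollary 1:** Let A1)–A3) hold, and let $c(y,u)=y^\top Q_1y+u^\top Q_2u$ with $Q_2>0$.

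1) If $Q_1\ge0$ and $(A,Q_1^{1/2}C)$ is detectable, then for every admissible $U$, stable or not,

$$\lim_{T\to\infty}J_T(U^*)\le\liminf_{T\to\infty}J_T(U)\quad\text{a.s.}$$

2) If $Y=X$, $W=D\bar W$ for a standard Wiener process $\bar W$, and A4-ii) holds, then $J_T(U^*)\to\operatorname{tr}(D^\top RD)$ a.s.

Thus the optimal costs attained in [1] and [3] are attained by $U^*$ as a special case.

*Remark 1:* Some condition such as A4) is needed for stability. Let $Y=X$ and $dX=U\,dt+d\bar W$ be scalar, with $c=u^2$. The feedback $U=-\epsilon X$ has cost $\epsilon/2$, so $J_*=0$. For a stable control, Itô's formula gives $T^{-1}\int_0^TXU\,dt\to-1/2$ along a sequence on which $X(T)$ is bounded. By the Cauchy–Schwarz inequality, every stable control has positive cost.

## III. PROOFS OF THEOREMS 1 AND 2

The letter $M$ denotes deterministic constants that depend only on the system and on $c$; subscripts show any further dependence. The symbols $O$ and $o$ are meant almost surely. By (2), $|c(z)|\le M(1+|z|^2)$ and, for $0<\delta\le1$,

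$$|c(z')-c(z)|\le M\delta(1+|z|^2)+M\delta^{-1}|z'-z|^2.\tag{15}$$

First, (1) is reduced to an ordinary differential equation. By A2), $(E|W(t)|^2)^{1/2}\le M(1+|t|)$. Therefore

$$S(t)=\int_0^\infty e^{-r}[W(t)-W(t-r)]\,dr$$

is stationary and square integrable, and $dS=dW-S\,dt$. With $x=X-S$, $w_1=(A+I)S$, and $w_2=CS+V$,

$$\dot x=Ax+BU+w_1,\qquad Y=Cx+w_2.\tag{16}$$

The process $w=(w_1,w_2)$ is stationary and square integrable. The ergodic theorem gives $\|w\|^2_{[0,T]}+\|S\|^2_{[0,T]}=O(T)$. Under A1), choose $G$ with $A-GC$ Hurwitz and write $Ax=(A-GC)x+G(Y-w_2)$. This yields

$$\|x\|^2_{[0,T]}\le M\big(|x(0)|^2+\|Z\|^2_{[0,T]}+\|w\|^2_{[0,T]}\big).\tag{17}$$

The following lemma does not presuppose any stability of the closed loop.

**Lemma 1:** Let A2) hold.

1) $\|\hat H_k-H\|_{[0,1]}=o(k^{-1/2}\log k)$ a.s.

2) If A1) holds, there is a deterministic cell $\kappa$, whose compensator stabilizes $(A,B,C)$, such that a.s. $\kappa_k=\kappa$ for all $k\ge k_0$, with $k_0$ finite and random.

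*Proof:* Write $Y(t_k+s)=\rho_kH(s)\varepsilon_k+y_k(s)$, where $y_k$ is the output that a zero probe would produce. The seminorms $\|Ce^{A\cdot}\xi\|_{[0,1]}$ and $\|Ce^{A\cdot}\xi\|_{[1,2]}$ on $\mathbb R^n$ have the same kernel, so they are equivalent. Apply this to $\xi=x(t_k-1)$ and use variation of constants in (16) to obtain

$$\|y_k\|_{[0,1]}\le M\big(\|Z\|_{[t_k-1,t_k]}+\|w\|_{[t_k-1,s_k]}\big).$$

Since $\rho_k\ge1$ and $w$ is stationary, the $L^2[0,1]$-valued variables

$$\Phi_k=H(\varepsilon_k\varepsilon_k^\top-I)+\rho_k^{-1}y_k\varepsilon_k^\top$$

satisfy $E\|\Phi_k\|^2\le M$.

Let $\mathcal H_k$ be generated by $X_0$, the entire noise path, and the random draws made before block $k$. Then $\rho_k$ and $y_k$ are $\mathcal H_k$-measurable, and $\varepsilon_k$ is independent of $\mathcal H_k$. Thus the $\Phi_k$ are martingale differences. The martingale $\sum_k\Phi_k/(k^{1/2}\log(k+1))$ is bounded in $L^2$ and converges a.s. Kronecker's lemma gives 1).

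Under A1), an observer-based compensator stabilizes the system. Stabilization is an open condition, so the true triple lies in some cell. Let $\kappa$ be the least $i$ with $H\in\Xi_i$. The compact sets $\Xi_i$, $i<\kappa$, have positive distance from $H$, so 1) implies that $\kappa_k=\kappa$ eventually.

Cell $\kappa$ contains a triple $(A',B',C')$ with step response $H$. By analyticity it has the true transfer function. Let $\mathcal A'$ be its matrix (9). By the Schur complement formula,

$$\frac{\det(sI-\mathcal A)}{\det(sI-A)}=\det\big(sI-F-G_2K-G_1C(sI-A)^{-1}BK\big)=\frac{\det(sI-\mathcal A')}{\det(sI-A')}.$$

The Kalman decomposition gives $\det(sI-A)=d_0d$ and $\det(sI-A')=d_0d'$, where $d_0$ is the characteristic polynomial of a minimal realization. The polynomial $d$ is Hurwitz by A1). Hence $d'\det(sI-\mathcal A)=d\det(sI-\mathcal A')$ is Hurwitz, and so is $\mathcal A$. ∎

**Lemma 2:** Almost surely, for every rule $i$,

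$$\sum_{k\le N,\ j(k)\ge i}j(k)^7\,[\,l_k(i_k)-l_k(i)\,]\le o(N),$$

where the brackets are ordinary ones.

The proof is in the Appendix.

From now on, the compensator is that of cell $\kappa$. For $\chi=(x,x_c)$, the closed loop is

$$\dot\chi=\mathcal A\chi+\mathcal Bv+(w_1,G_1w_2),\qquad Z=\mathcal C\chi+(w_2,v),\tag{18}$$

where $\mathcal B=[B^\top\ G_2^\top]^\top$ and $\mathcal C=\operatorname{diag}(C,K)$. Fix $\lambda>0$ with $|e^{\mathcal At}|\le Me^{-\lambda t}$. The stationary solution for $v=0$ is

$$\chi^\circ(t)=(x^\circ(t),x_c^\circ(t))=\int_{-\infty}^te^{\mathcal A(t-s)}(w_1,G_1w_2)(s)\,ds.$$

The corresponding $Z^\circ=(Y^\circ,U^\circ)$ is stationary, càdlàg, and square integrable. Put $P^\circ=1+\lim T^{-1}\|Z^\circ\|^2_{[0,T]}$, which is finite a.s. Define

$$\xi_rv(t)=\int_r^te^{\mathcal A(t-s)}\mathcal Bv(s)\,ds,\qquad \mathcal G_rv=\mathcal C\xi_rv+(0,v).\tag{19}$$

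Then $\|\mathcal G_rv\|_{[r,T]}\le M\|v\|_{[r,T]}$.

Let $\Delta_k=(x(s_k),0)-\chi^\circ(s_k)$. For $k\ge k_0$ and $t\in I_k$, whichever rule $i\le j(k)$ is used,

$$Z(t)=Z^\circ(t)+\mathcal Ce^{\mathcal A(t-s_k)}\Delta_k+\mathcal G_{s_k}v(t),\tag{20}$$

$$|\chi(t)-\chi^\circ(t)|+|Z(t)-Z^\circ(t)|\le M\big(|\Delta_k|e^{-\lambda(t-s_k)}+j(k)\big).\tag{21}$$

The next lemma shows that the probes and their transients are negligible.

**Lemma 3:** Under A1) and A2), a.s.,

$$\sum_{k\le N}\big(1+|\Delta_k|^2+\|Z\|^2_{[t_k,s_k]}+\|Z^\circ\|^2_{[t_k,s_k]}\big)=o(t_N).\tag{22}$$

Furthermore, $\|Z\|^2_{[0,T]}=O(T\log^2T)$ and $\|Z\|^2_{[t_k,t_{k+1}]}=o(t_k)$.

*Proof:* The variables

$$\nu_k=1+|\chi^\circ(t_k)|+|\chi^\circ(s_k)|+\|Z^\circ\|_{[t_k-1,s_k]}+\|w\|_{[t_k,s_k]}$$

have a common finite second moment. Since $\sum1/t_k<\infty$, the series $\sum\nu_k^2/t_k$ converges a.s. Kronecker's lemma gives $\sum_{k\le N}\nu_k^2=o(t_N)$.

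Put $\alpha_k=\rho_k+|x(t_k)|+\nu_k$. By (6) and (16), the $k$th term of (22) is at most $M\alpha_k^2$. By (21), for $k\ge k_0$,

$$\alpha_{k+1}\le M\big(e^{-\lambda j(k)^4}\alpha_k+j(k)+\nu_{k+1}\big).$$

Hence $\alpha_{k+1}^2\le\alpha_k^2/2+M(j(k)^2+\nu_{k+1}^2)$ for large $k$. Summing, and using $\sum_{k\le N}j(k)^2=o(t_N)$, proves (22).

Finally, (21) gives, for $k\ge k_0$,

$$\|Z\|^2_{[t_k,t_{k+1}]}\le M\big(\alpha_k^2+j(k)^6+\|Z^\circ\|^2_{I_k}\big).$$

The remaining assertions follow from this bound, the ergodic theorem, and $t_{k+1}/t_k\to1$. ∎

Let $v^{\phi,a}$ be the bounded input obtained by running $\phi$ with phase $a$ on $Z^\circ$. Define

$$J(\phi,a)=\limsup_{T\to\infty}\frac1T\int_0^Tc(Z^\circ+\mathcal G_0v^{\phi,a})\,dt,\qquad J_*=\inf_{\phi,a}J(\phi,a).\tag{23}$$

The zero pattern shows that $J_*<\infty$.

**Lemma 4:** Under A1) and A2), $J(U^*)\le J_*$ a.s.

*Proof:* By (21), for $k\ge k_0$ and every $i\le j=j(k)$,

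$$(|\gamma_k(i)|-j^7)^+\le M|\Delta_k|^2+\int_{I_k}\big(M|Z^\circ|^2+Mj^2-j^3\big)^+dt.$$

The sum of the right-hand sides over $k\le N$ is $o(t_N)$. For the first term this is (22). For the second, $j^3-Mj^2$ eventually exceeds any fixed $\Gamma$, and the limiting time average of $(M|Z^\circ|^2-\Gamma)^+$ decreases a.s. to zero as $\Gamma\to\infty$.

The projection in (12) therefore changes the accumulated costs by $o(t_N)$. Fix a rule $i=(\phi,a,\hat g)$, and enlarge $k_0$ so that $j(k_0)\ge i$. Lemma 2 and (22) give

$$\int_0^{t_{N+1}}c(Z)\,dt\le\sum_{k=k_0}^N\gamma_k(i)+o(t_N).\tag{24}$$

Let $g(t)=\mathcal Ce^{\mathcal At}\mathcal B$, $\theta=\|g-\hat g\|_{L^1}$, and $v^\circ=v^{\phi,a}$. Let $v$ and $Z^{(i)}$ be the signals that rule $i$ would produce on $I_k$. By (11) and (20),

$$\hat Z(t)-Z^\circ(t)=\mathcal Ce^{\mathcal A(t-s_k)}\Delta_k+\int_{s_k}^t(g-\hat g)(t-s)v(s)\,ds.$$

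The pattern is bounded and Lipschitz, and it has bounded memory. Consequently

$$|v(t)-v^\circ(t)|\le M_\phi\big(\theta+(1+|\Delta_k|)e^{-\lambda(t-s_k)}\big),\qquad t\in I_k,$$

where $M_\phi$ does not depend on $\hat g$. When a sampling time precedes $s_k$, this follows from boundedness alone. Since

$$Z^{(i)}-Z^\circ-\mathcal G_0v^\circ=\mathcal Ce^{\mathcal A(t-s_k)}\big(\Delta_k-\xi_0v^\circ(s_k)\big)+\mathcal G_{s_k}(v-v^\circ),$$

it follows that

$$\|Z^{(i)}-Z^\circ-\mathcal G_0v^\circ\|^2_{I_k}\le M_\phi\big(\theta^2|I_k|+1+|\Delta_k|^2\big).\tag{25}$$

Combine (15), (22), (24), and (25). The cost of an incomplete block is negligible by Lemma 3, so

$$J(U^*)\le J(\phi,a)+M_\phi(\delta P^\circ+\theta^2/\delta).\tag{26}$$

This holds a.s. for all rules simultaneously. Let $\theta\to0$, then $\delta\to0$, and take the infimum over $(\phi,a)$. ∎

*Proof of Theorem 1:* The first assertion follows from Lemma 3 and (17). By Lemma 4, $J_T(U^*)$ is bounded above for large $T$. With (17), this settles the case A4-i).

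In the case A4-ii), let $\tilde U=U^*-K_Rx$. Equations (4) and (16) give

$$c(Z)+\frac d{dt}(x^\top Rx)=\tilde U^\top Q_2\tilde U+2x^\top Rw_1+2w_2^\top Q_1Cx+w_2^\top Q_1w_2.$$

Put $\mathcal E(T)=\int_0^T(|x|^2+|U^*|^2)\,dt$. As $A+BK_R$ is Hurwitz,

$$\mathcal E(T)\le M\big(|x(0)|^2+\|\tilde U\|^2_{[0,T]}+\|w\|^2_{[0,T]}\big).$$

Integrate the preceding identity to bound $\|\tilde U\|^2_{[0,T]}$, and absorb the cross terms by Young's inequality. For some finite random $P$ and almost every large $T$,

$$\mathcal E(T)\le PT+M|x(T)|^2\le PT+M\mathcal E'(T).$$

Thus $(e^{-T/M}\mathcal E(T))'\ge-PTe^{-T/M}/M$. By the first assertion, $e^{-T/M}\mathcal E(T)\to0$. Integration from $T$ to infinity gives $\mathcal E(T)\le P(T+M)$, which proves the theorem. ∎

*Proof of Theorem 2:* The first assertion is Lemma 1-1), because $k\asymp t_k/\log^4t_k$.

Let $C=I$, and define $\Psi$ from $H$ as in (14). Then $H=[A\ B]\Psi$. Suppose that $\alpha^\top\int_0^sH\,dr+s\beta^\top=0$ on $[0,1]$. Differentiation gives $\beta=0$ and $\alpha^\top e^{As}B\equiv0$, so $\alpha=0$ by controllability. Hence $\int_0^1\Psi\Psi^\top ds$ is nonsingular. The map (14) is therefore Lipschitz near $H$, and its value at $H$ is $[A\ B]$. ∎

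## IV. PROOF OF THEOREM 3

It remains to show that no stable control does better than the patterns. Let $\mathcal Y_t=\sigma(Z^\circ(s),s\le t)$. An input $v$ is called *causal* if it is predictable for $\mathcal Y_t\vee\sigma(\zeta)$, where $\zeta$ is a random element such that the law of $(Z^\circ,\zeta)$ is absolutely continuous with respect to the product of the law of $Z^\circ$ and some probability measure.

Fix $L\in\mathbb N$ and $a\in\{0,\dots,L-1\}$, and put $r_i=a+iL$. Write $\|\cdot\|_i$ for the $L^2$ norm on the *cycle* $[r_i,r_{i+1}]$. Each cycle is assigned the penalized cost

$$\begin{aligned}
f_i(v)&=\int_{r_i}^{r_{i+1}}c(Z^\circ+\mathcal G_{r_i}v)\,dt+L^{-1/4}e_i(v),\\
e_i(v)&=\|v\|_i^2+L|\xi_{r_i}v(r_{i+1})|^2.
\end{aligned}\tag{27}$$

This cost ignores the effect of inputs in earlier cycles. The penalty $e_i$ will compensate for that omission.

Let $\tau$ be the shift by $L$ on the path space of $Z^\circ$, and let $\mathcal I$ be its invariant $\sigma$-algebra. By the ergodic theorem,

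$$\Lambda=\Lambda(L,a):=\inf_\phi E[f_0(v^{\phi,a})\mid\mathcal I]=\inf_\phi\lim_{N\to\infty}\frac1N\sum_{i<N}f_i(v^{\phi,a}),\tag{28}$$

where $\phi$ ranges over the patterns of length $L$.

**Lemma 5:** If $v$ is causal and $\|v\|_i^2\le\beta$ for all $i$, with $\beta$ constant, then

$$\liminf_{N\to\infty}\frac1N\sum_{i<N}f_i(v)\ge\Lambda\quad\text{a.s.}$$

*Proof:* The input is a jointly measurable function of $(t,Z^\circ,\zeta)$ that is $(\mathcal Y_t)$-predictable for each value of $\zeta$. Stopping it in each cycle when its energy reaches $\beta$ makes the energy bound hold identically. By Fubini's theorem and absolute continuity, it suffices to treat a fixed value of $\zeta$.

Let $\mathcal V$ be the set of $(\mathcal Y_t)$-predictable inputs $u$ on $[r_0,r_1]$ with $\|u\|_0^2\le\beta$. On $\mathcal V$,

$$|f_0(u)|\le\overline f:=M_L(1+\beta+\|Z^\circ\|_0^2),$$

and $\overline f$ is integrable. The first step is to verify that

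$$E[f_0(u)\mid\mathcal I]\ge\Lambda\quad\text{a.s.},\qquad u\in\mathcal V.\tag{29}$$

Extend $u$ by zero to the left. On each interval of a grid of mesh $h$, replace $u$ by its average over the grid interval two places earlier. As $h\to0$, the result converges to $u$ in $L^2(dt\times dP)$. By right continuity of $Z^\circ$, each of its values is measurable with respect to the values of $Z^\circ$ at rational times before the interval on which it is used.

By martingale convergence, each such value is an $L^2$ limit of functions of finitely many of these samples. Those functions can be approximated by the maps of Section II-C. Hence there are patterns $\phi_l$ with $E\|v^{\phi_l,a}-u\|_0^2\to0$. By (2),

$$|f_0(u)-f_0(u')|\le M_L(1+\|Z^\circ\|_0+\|u\|_0+\|u'\|_0)\|u-u'\|_0.$$

So $f_0(v^{\phi_l,a})\to f_0(u)$ in $L^1$, and (29) follows.

Next let $\underline f=\operatorname{ess\,inf}_{u\in\mathcal V}E[f_0(u)\mid\mathcal Y_{r_0}]$. Two members of $\mathcal V$ can be pasted along any event in $\mathcal Y_{r_0}$. Therefore $\underline f$ is the decreasing limit of a sequence of these conditional expectations.

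Up to null sets, $\mathcal I\subset\mathcal Y_{r_0}$. Indeed, an invariant event can be approximated by an event in some $\mathcal Y_{r_i}$, which can then be shifted back. Consequently (29) and dominated convergence give $E[\underline f\mid\mathcal I]\ge\Lambda$.

The restriction of $v$ to cycle $i$, shifted back to cycle $0$, belongs to $\mathcal V$. By stationarity,

$$E[f_i(v)\mid\mathcal Y_{r_i}]\ge\underline f\circ\tau^i.$$

The averages of the right-hand side converge to $E[\underline f\mid\mathcal I]$. It remains to show that the averages of $f_i(v)-E[f_i(v)\mid\mathcal Y_{r_i}]$ tend to zero.

If $f_i(v)$ is projected onto $[-\Gamma,\Gamma]$, this follows from the strong law for bounded martingale differences, because $f_i(v)$ is $\mathcal Y_{r_{i+1}}$-measurable. The projection changes $f_i(v)$ by at most $(\overline f-\Gamma)^+\circ\tau^i$. By the ergodic theorem, the upper limit of the absolute value of the original averages is at most $2E[(\overline f-\Gamma)^+\mid\mathcal I]$. Let $\Gamma\to\infty$. ∎

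A stable control may concentrate much of its energy in rare cycles. The next lemma removes the energy bound by averaging over many stopping levels.

**Lemma 6:** Let $v$ be causal. Almost surely, along every sequence $N\to\infty$ on which $\sum_{i<N}\|v\|_i^2=O(N)$,

$$\liminf\frac1N\sum_{i<N}f_i(v)\ge\Lambda.$$

*Proof:* It may be assumed that $\Lambda>-\infty$ with positive probability. For $u\in L^2[0,L]$, let $f^{\rm d}(u)$ be the deterministic cycle cost obtained from (27) with $Z^\circ=0$. Fix $\delta>0$. By (15), for any $u$ placed in cycle $i$,

$$|f_i(u)-f^{\rm d}(u)|\le\delta\|u\|^2+M_{L,\delta}(1+\|Z^\circ\|_i^2).$$

Apply (29) to a countable dense set of deterministic $u$, each with a suitable $\beta$. By continuity, a.s. for all $u$,

$$f^{\rm d}(u)+\delta\|u\|^2\ge\Lambda-M_{L,\delta}\big(1+E[\|Z^\circ\|_0^2\mid\mathcal I]\big).$$

The left-hand side is deterministic, so it is bounded below by a constant. After enlarging $M_{L,\delta}$,

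$$f_i(v)\ge-2\delta\|v\|_i^2-M_{L,\delta}(1+\|Z^\circ\|_i^2).\tag{30}$$

For $\beta\ge1$, let $v^\beta$ equal $v$ in each cycle until the energy spent in that cycle reaches $\beta$, and zero for the rest of the cycle. Lemma 5 applies to $v^\beta$. The two inputs agree a.e. in cycles with $\|v\|_i^2\le\beta$. Using (30) in the other cycles gives

$$f_i(v^\beta)\le f_i(v)+2\delta\|v\|_i^2+M_{L,\delta}(\beta+\|Z^\circ\|_i^2)\,1\{\|v\|_i^2>\beta\}.$$

Average over the $q$ levels $\beta=2^{q+1},\dots,2^{2q}$. Since $\sum_\beta\beta\,1\{y>\beta\}\le2y$ for $y\ge0$,

$$\frac1q\sum_\beta f_i(v^\beta)\le f_i(v)+\Big(2\delta+\frac{4M_{L,\delta}}q\Big)\|v\|_i^2+M_{L,\delta}\|Z^\circ\|_i^2\,1\{\|Z^\circ\|_i^2>2^q\}.$$

Along a sequence on which $\sum_{i<N}\|v\|_i^2\le PN$, Lemma 5 and the ergodic theorem now yield

$$\Lambda\le\liminf\frac1N\sum_{i<N}f_i(v)+\Big(2\delta+\frac{4M_{L,\delta}}q\Big)P+M_{L,\delta}E\big[\|Z^\circ\|_0^2\,1\{\|Z^\circ\|_0^2>2^q\}\mid\mathcal I\big].$$

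The exceptional null set does not depend on the sequence. Let $q\to\infty$ and then $\delta\to0$. ∎

The cycles are now joined together.

**Lemma 7:** Let $v$ be causal, and put $Z^v=Z^\circ+\mathcal G_0v$. Almost surely,

$$\liminf\frac1T\int_0^Tc(Z^v)\,dt\ge J_*$$

along every sequence $T\to\infty$ that satisfies both of the following conditions:

a) $\|v\|^2_{[0,T]}=O(T)$;

b) either $c\ge0$, or $\|Z^v\|^2_{[T-L,T]}=o(T)$ for every $L$.

*Proof:* In this proof, $M$ does not depend on $L$. Consider any input $v$, and put $b_i=\xi_0v(r_i)$. In cycle $i$,

$$\mathcal G_0v-\mathcal G_{r_i}v=\mathcal Ce^{\mathcal A(t-r_i)}b_i.$$

Hence (15), with $\delta=L^{-1/2}$, gives

$$\Big|\int_{r_i}^{r_{i+1}}c(Z^v)\,dt-f_i(v)+L^{-1/4}e_i(v)\Big|\le ML^{-1/2}\big(L+\|Z^\circ\|_i^2+\|v\|_i^2+L|b_i|^2\big).\tag{31}$$

Also,

$$b_{i+1}=e^{\mathcal AL}b_i+\xi_{r_i}v(r_{i+1}).\tag{32}$$

Take $L$ so large that $|e^{\mathcal AL}|\le1/2$.

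First apply these relations to $v^{\phi,a}$. By (32),

$$L\sum_{i<N}|b_i|^2\le8L|b_0|^2+8\sum_{i<N}e_i(v^{\phi,a}).$$

For all large $L$, independently of $\phi$, the penalties $L^{-1/4}e_i$ therefore absorb the last two terms of (31) after summation, up to a term independent of $N$. An incomplete cycle contributes $o(T)$, because the input is bounded. Taking the infimum over $\phi$ gives, for every phase $a$,

$$J_*\le\Lambda(L,a)/L+MP^\circ L^{-1/2}.\tag{33}$$

Now let $v$ be the given input, with $\|v\|^2_{[0,T]}\le PT$ along the sequence. The Cauchy–Schwarz inequality gives

$$|\xi_0v(t)|^2\le M\int_0^te^{-\lambda(t-s)}|v(s)|^2ds.$$

Thus the sum of $|\xi_0v(t)|^2$ over the integers $t\in[0,T]$ is at most $MPT$. For each $T$, some phase $a$ consequently satisfies

$$\sum_{i=0}^N|b_i|^2\le MPT/L,\qquad N=\lfloor(T-a)/L\rfloor.$$

By splitting the sequence into at most $L$ parts, $a$ may be taken constant. By (32), $\sum_{i<N}e_i(v)\le MPT$. Summing (31) then gives

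$$\int_{r_0}^{r_N}c(Z^v)\,dt\ge\sum_{i<N}f_i(v)-ML^{-1/4}\big(PT+T+\|Z^\circ\|^2_{[0,T]}\big).$$

By b), the intervals $[0,r_0]$ and $[r_N,T]$ contribute at least $-o(T)$. Lemma 6 and (33) imply

$$\liminf\frac1T\int_0^Tc(Z^v)\,dt\ge J_*-M(P+P^\circ)L^{-1/4}.$$

Let $L\to\infty$. ∎

*Proof of Theorem 3:* Define $J_*$ by (23). Assertion 2) is Lemma 4.

Let $U$ be admissible. Drive the first equation of (8) by its signals $(Y,U)$, starting from $x_c(0)=0$, and define $v=U-Kx_c$. Then (18) holds. Since $F$ is Hurwitz,

$$\|v\|_{[0,T]}\le M\|Z\|_{[0,T]},\qquad Z(t)=Z^v(t)+\mathcal Ce^{\mathcal At}\big(\chi(0)-\chi^\circ(0)\big).\tag{34}$$

The input $v$ has a version that is predictable for the filtration of $Y^0$ and $\eta$. By (16),

$$Y^0(t)=Y^\circ(t)-\int_0^tCe^{A(t-s)}BU^\circ(s)\,ds+Ce^{At}\zeta_0,\qquad \zeta_0=X_0-S(0)-x^\circ(0).$$

If the state is observed, then $\zeta_0=X_0-Y^\circ(0)$, and $\zeta=(X_0,\eta)$ is independent of $Z^\circ$. If $X_0$ has a density, then $\zeta_0$ has a conditional density given $(W,V,\eta)$. In that case take $\zeta=(\zeta_0,\eta)$, with the product of a standard Gaussian law and the law of $\eta$ as reference measure. In both cases $v$ is causal.

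The last term of (34) has finite energy. By (2) and Lemma 7, a.s.,

$$\liminf J_T(U)\ge J_*\tag{35}$$

along every sequence on which $\|Z\|^2_{[0,T]}=O(T)$ and condition b) holds with $Z$ in place of $Z^v$.

If $U$ is stable, such a sequence exists. Divide $[r^2,2r^2]$ into $r$ intervals of length $r$. On one of them $Z$ has energy $O(r)$; take $T$ to be its right endpoint. This proves the inequality in 1).

For the second statement in 1), use compensator $\kappa$ and a single rule on all of $[0,\infty)$, without probes. This control is admissible, and it is stable because $v$ is bounded. The derivation of (25) applies on $[0,T]$, so the cost of this control satisfies the bound (26). The infimum of these costs over all rules is thus at most $J_*$, and hence equal to it.

Under A4), $U^*$ is stable by Theorem 1. By Lemma 3, it satisfies condition b) along every sequence. Hence (35) and 2) give $J_T(U^*)\to J_*$. The limit is finite by stability, which proves 3).

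Finally, let $\tau_u$ be the shift by $u>0$. The input that is zero before time $u$ and equals $(v^{\phi,a}\circ\tau_u)(t-u)$ afterward is bounded and causal. Its ergodic cost in the sense of (23) is $J(\phi,a)\circ\tau_u$. Lemma 7 gives $J_*\le J_*\circ\tau_u$ a.s. Both sides have the same law, so they are equal a.s. Thus $J_*$ is shift invariant, and it is constant if the noise is ergodic. ∎

*Proof of Corollary 1:* In case 1), standard Riccati theory gives A4-ii). The argument for (17), with $Q_1^{1/2}C$ in place of $C$, shows that every control satisfies

$$\|Z\|^2_{[0,T]}\le M\big(|x(0)|^2+\|w\|^2_{[0,T]}+TJ_T(U)\big).$$

So (35) holds along every sequence on which $J_T(U)$ is bounded. The claim follows from Theorem 3-3).

In case 2), Itô's formula and the martingale strong law give, for a stable admissible control,

$$J_T(U)=\operatorname{tr}(D^\top RD)+\frac1T\|Q_2^{1/2}(U-K_RX)\|^2_{[0,T]}-\frac{X(T)^\top RX(T)}T+o(1).$$

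Stability implies $\liminf|X(T)|<\infty$, so $J(U)\ge\operatorname{tr}(D^\top RD)$. The stable feedback $U=K_RX$ attains this value. Theorem 3 completes the proof. ∎

## V. CONCLUDING REMARKS

Under A1)–A4), neither the coefficients of a linear system nor the law of its noise need be known to attain the optimal ergodic cost. The construction is an existence result. Its enumerations are impractical, its transient may be very large, and no regret rate is proved.

The cost has been restricted to measured signals; for a completely observed state this includes the cost of [1]. Some such restriction is to be expected. For costs of hidden variables, [6, Remark 3] gives indistinguishable discrete-time Gaussian models that require different controls, and [18] shows that a pathwise optimal strategy can fail to exist even when the stationary law is known. Time-varying coefficients and noises without a second moment are not treated here.

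## APPENDIX

*Proof of Lemma 2:* The argument is the standard one for exponential weights [15]. Fix an epoch $j$, and write $n_*=N_j$. All sums below run over an arbitrary initial segment of this epoch.

By (13), $0\le\hat l_k(i)\le jn_*^{1/8}$. For $y\ge0$, $e^{-y}\le1-y+y^2/2$. Hence the logarithm of the sum of the unnormalized weights changes at step $k$ by at most

$$-n_*^{-1/2}\langle\mu_k,\hat l_k\rangle+\tfrac12j^2n_*^{-3/4}.$$

This logarithm starts at $\log j$ and is always at least $-n_*^{-1/2}\sum\hat l_k(i)$. Therefore, for each $i\le j$,

$$\sum\langle\mu_k,\hat l_k\rangle-\sum\hat l_k(i)\le n_*^{1/2}\log j+\tfrac12j^2n_*^{3/4}.\tag{36}$$

Given $\mathcal H_k\vee\sigma(\varepsilon_k)$, the vectors $l_k,\mu_k,\pi_k$ are determined, and $i_k$ has law $\pi_k$. Thus

$$\hat l_k(i)-l_k(i)\ \ (1\le i\le j),\qquad \langle\mu_k,\hat l_k-l_k\rangle,\qquad l_k(i_k)-\langle\pi_k,l_k\rangle$$

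are $j+2$ martingale difference sequences, each bounded by $jn_*^{1/8}$. By the maximal inequality, the probability that any of their partial sums exceeds $n_*^{7/8}$ in absolute value is at most $(j+2)j^2n_*^{-1/2}$. These bounds are summable in $j$.

Also, $\langle\pi_k,l_k\rangle\le\langle\mu_k,l_k\rangle+n_*^{-1/8}$. By (36) and the Borel–Cantelli lemma, a.s. for all large $j$, all $i\le j$, and all initial segments,

$$\sum\big(l_k(i_k)-l_k(i)\big)\le5N_j^{7/8}.$$

Multiply by $j^7$ and sum over $j\le j(N)$. The resulting upper bound is $O(N^{7/8}\log^7N)=o(N)$. ∎
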